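# A Rule of Signs for the Number of Cuts in Matrix Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many cuts the large-$N$ spectrum of a Hermitian one-matrix model can have when its potential is a confining sum of $d$ powers $h_j|\lambda|^{\kappa_j}$, with arbitrary real $\kappa_j>0$. We prove that the number of gaps obeys Descartes' rule of signs, once a plus sign is inserted at every even exponent. In particular $\nu$ negative couplings allow at most $2\nu+1$ cuts, and $d$ terms allow at most $2d-1$, however large the exponents are. Multicritical points enter the same inequality with integer weights, and the minimal critical potentials of Akemann and Vernizzi saturate it. The bound $2d-1$ also holds for confining polynomials with $d$ monomials and no symmetry. For every $d$ it is attained by an even polynomial. It is also attained by exponents arbitrarily close to $2,4,\dots,2d$, although these exponents themselves allow only $d$ cuts.

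## 1 Introduction

The phases of a large-$N$ matrix model are labelled by the number of intervals, or cuts, that carry the eigenvalues. This number fixes the genus of the spectral curve and decides whether the free energy has oscillating corrections [1]. It is also the first input of a saddle-point calculation, where it usually has to be guessed. For reviews see [2, 3].

For polynomial potentials the guess is limited by the degree: a potential of degree $2D$ has at most $D$ cuts [2, Section 3.2.3]. Akemann and Vernizzi [4], and independently Janik [5], introduced models in which this guide is missing. Their potentials are finite sums of real powers $|\lambda|^\kappa$, tuned so that the density vanishes at the origin with a real exponent. This extends the even exponents of [6]. Their models have no degree and in general no algebraic spectral curve. What they have is a small number of coupling constants, and in [4] each higher class of criticality requires one more.

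This suggests the question of the present work. *Does the number of couplings alone limit the number of cuts and of critical points?* The question also makes sense for polynomials of high degree with few terms.

Several related results are known. A real analytic potential has finitely many cuts [7]. Conditions of convexity type guarantee a single cut [8, 9], and strong-coupling limits are treated in [10]. The closest results concern one power on a bounded interval. Monomials on $[-1,1]$ were studied by Deift, Kriecherbauer and McLaughlin [7]. Using iterated balayage, Kuijlaars and Dragnev [11] proved that $-cx^\alpha$ on $[0,1]$ gives at most two cuts. Damelin and Kuijlaars [12] proved the same for odd monomials on $[-1,1]$, answering a question from [7]; odd real powers are treated in [13]. We know of no earlier bound, independent of the exponents, for a general number of terms with arbitrary signs.

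We prove such a bound for symmetric sums of real powers and for polynomials without symmetry, and we show that it is optimal. The bounds for single powers in [11, 12] are special cases. The usual picture of one cut per potential well gives no hint of the answer: our extremal examples are double wells with arbitrarily many cuts.

The method is to apply a linear functional to the force on a test eigenvalue. Choosing a functional by prescribing its zeros is a classical device in the theory of Chebyshev systems [14]. The main point here is that the functional dictated by the couplings is also positive on the Coulomb force, wherever the other eigenvalues lie.

In Section 2 we define the model and its sign count. Section 3 proves the rule of signs, and Section 4 includes multicritical points. In Section 5 we construct potentials with the largest possible number of cuts. Section 6 gives our conclusions, and nonsymmetric polynomials are treated in the Appendix.

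## 2 The model and its sign count

We consider

$$
\mathcal Z=\int_{\mathbb R^N}\prod_{i=1}^N d\lambda_i\,e^{-NV(\lambda_i)}\,\Delta(\lambda)^2,\qquad V(\lambda)=\sum_{j=1}^d h_j|\lambda|^{\kappa_j},
\tag{2.1}
$$

with $0<\kappa_1<\dots<\kappa_d$, all $h_j\neq0$, and $h_d>0$. Let $\nu$ be the number of negative couplings. This is the potential of [4], with polynomial and nonpolynomial terms on the same footing. A fixed number of Dirac mass terms does not affect the limiting density, so we omit them. We also use the model *in a box*, where the eigenvalues are confined to $[-1,1]$ and $h_d$ may have either sign.

The limiting eigenvalue distribution $\mu$ is the probability measure that minimizes

$$
\mathcal F_V[\mu]=\int V\,d\mu-\iint\ln|\lambda-t|\,d\mu(\lambda)\,d\mu(t).
$$

We use the following standard facts [8, Chapter I]. The minimizer is unique, and hence symmetric for even $V$. It has no atoms, its support $\sigma$ is compact, and its logarithmic potential is continuous. It is characterized by the existence of a constant $\ell$ such that

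$$
E(\lambda)\equiv V(\lambda)-2\int\ln|\lambda-t|\,d\mu(t)-\ell
\tag{2.2}
$$

vanishes on $\sigma$ and is nonnegative on the line, or on the box. The components of $\sigma$ are the *cuts*, and $q$ is their number. The bounded components of $\mathbb R\setminus\sigma$ are the *gaps*.

Put $f(t)=\sum_j\kappa_jh_j|t|^{\kappa_j}$ for real $t$, and continue $f$ analytically from $t>0$ to $\operatorname{Re}z>0$. With $G(z)=\int d\mu(t)/(z-t)$ define

$$
\Phi(z)=f(z)-2zG(z)=f(z)+2\int\frac{z^2}{t^2-z^2}\,d\mu(t).
\tag{2.3}
$$

For $\lambda>0$ outside $\sigma$ we have $\Phi(\lambda)=\lambda E'(\lambda)$.

A formal expansion of the integral in (2.3) produces every even power of $z$ with a positive coefficient. This series converges only inside a central gap, but it suggests the right definition.

**Definition.** A monic real polynomial $\Pi$ is *adapted* to $V$ if

$$
h_j\,\Pi(\kappa_j)\ge0\quad(1\le j\le d),\qquad \Pi(2k)\ge0\quad(k=1,2,\dots).
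\tag{2.4}
$$

The *sign count* $S$ of $V$ is the least degree of an adapted polynomial.

If no negative coupling has an even integer exponent, $S$ is computed as follows. List the signs of the couplings in order of their exponents, insert a plus sign at every positive even integer, and count the sign changes. A negative coupling at an even integer forces $\Pi$ to vanish there.

Two examples will be used repeatedly. The polynomial $\prod_{h_j<0}(p-\kappa_j)^2$ is always adapted, so

$$
S\le2\nu.
\tag{2.5}
$$

If $V$ is a confining even polynomial of degree $2D$, then $\prod_{k<D}(p-2k)$ is adapted, so $S\le D-1$.

We call the $\kappa_j$ and the positive even integers the *marked exponents*.

**Lemma 1.** *For every $n\ge S$ there is an adapted polynomial of degree $n$ with $n$ distinct positive zeros.*

*Proof.* The marked exponents form a discrete set with a least element $p_0>0$. An adapted polynomial of least degree has all its zeros in $[p_0,\infty)$, because a factor that is positive on this half-line could be removed. Replace each multiple zero $z$ by simple zeros $z,z+\epsilon,z+2\epsilon,\dots$. For small $\epsilon$ no sign at a marked exponent changes. Then add $n-S$ distinct zeros in $(0,p_0)$. ∎

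## 3 The number of cuts

**Theorem 1.** *For the potential (2.1), on the line or in a box, $\sigma$ is a finite union of intervals and*

$$
q-1\le S\le2\nu.
\tag{3.1}
$$

*On the line, therefore, $q\le2d-1$.*

For even polynomials this includes the bound $q\le D$. Under $x=\lambda^2$, which leads to the chiral ensemble, it gives at most $\nu+1$ cuts on the half-line.

We need Descartes' rule for exponential sums [15, Part V]. If $0<x_1<\dots<x_M$, a nonzero sum $F(p)=\sum_ic_ix_i^{\,p}$ has at most as many real zeros, counted with multiplicity, as the sequence $(c_i)$ has sign changes. Suppose that $F$ has $M-1$ distinct real zeros $z_1<\dots<z_{M-1}$ and that $c_M>0$. Then these zeros are simple, there are no others, and $(-1)^{M-i}c_i>0$. With $z_0=-\infty$ and $z_M=\infty$, the sign of $F$ on $(z_{r-1},z_r)$ is $(-1)^{M-r}$.

We split such a sum into a head and a tail,

$$
L_r(p)=\sum_{i\le r}c_ix_i^{\,p},\qquad T_r(p)=\sum_{i>r}c_ix_i^{\,p}.
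$$

The following statement is of the same kind as Bonferroni's inequalities.

**Lemma 2.** *In this situation*

$$
\begin{aligned}
(-1)^{M-r}L_r&>0\quad\text{on }(z_{r-1},\infty), &&1\le r\le M,\\
(-1)^{M-r}T_r&<0\quad\text{on }(-\infty,z_{r+1}), &&0\le r\le M-1.
\end{aligned}
$$

*Proof.* The claims for $L_M=T_0=F$ are clear. This settles $M=1$. We use induction on $M$ and take $1\le r\le M-1$.

The sum $x_1^{\,p}\,\partial_p(x_1^{-p}F)$ has $M-1$ terms and a positive last coefficient. By Rolle's theorem it has a zero in each interval $(z_j,z_{j+1})$, $1\le j\le M-2$. Its tail after $r-1$ terms is $x_1^{\,p}\,\partial_p(x_1^{-p}T_r)$. By induction this tail has the sign $-(-1)^{M-r}$ on $(-\infty,z_r]$. Since $x_1^{-p}T_r\to0$ as $p\to-\infty$, integration gives

$$
(-1)^{M-r}T_r<0\quad\text{on }(-\infty,z_r].
$$

The sum $x_M^{\,p}\,\partial_p(x_M^{-p}F)$ also has $M-1$ terms, a positive last coefficient and interlacing zeros. Its head with $r$ terms is $x_M^{\,p}\,\partial_p(x_M^{-p}L_r)$. By induction this head has the sign $(-1)^{M-1-r}$ on $[z_r,\infty)$. Since $x_M^{-p}L_r\to0$ as $p\to\infty$,

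$$
(-1)^{M-r}L_r>0\quad\text{on }[z_r,\infty).
$$

On $(z_{r-1},z_r)$ use $L_r=F-T_r$, and on $(z_r,z_{r+1})$ use $T_r=F-L_r$. In each case both summands have the required sign. ∎

We can now construct the functional. Repeated nodes will be needed in Section 4, and the case $b=1$ in the Appendix.

**Proposition 3.** *Let $b\in\{1,2\}$, and let $0<x_1\le\dots\le x_M$ be given nodes. Let $\Pi$ be monic of degree $M-1$, with distinct positive zeros and with $\Pi(bk)\ge0$ for $k=1,2,\dots$. There is a nonzero linear functional $\Lambda$, built from the derivatives of order less than $n$ at each node of multiplicity $n$, with the following properties.*

1. *For real $p$, $\Lambda(x^p)\ge0$ if $\Pi(p)\ge0$, and $\Lambda(x^p)\le0$ if $\Pi(p)\le0$.*
2. *The function*
$$
R(t)=\Lambda\Big(\frac{x^b}{t^b-x^b}\Big)
$$
*has finitely many zeros on $t>0$. It is nonnegative at every $t>0$ that is not a node and has an even number of nodes to its right, counted with multiplicity.*
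3. *If the nodes are distinct, then $\Lambda u=\sum_ic_iu(x_i)$ with $(-1)^{M-i}c_i>0$.*

*Proof.* First let the nodes be distinct. Choose $(c_i)\ne0$ so that $F(p)=\sum c_ix_i^{\,p}$ vanishes at the $M-1$ zeros of $\Pi$, and normalize so that $c_M>0$. Then $F$ and $\Pi$ have the same sign everywhere. This gives properties 1 and 3.

Suppose that $r$ nodes lie to the left of $t$ and that $M-r$ is even. Expanding each term of $R$ in its convergent geometric series gives

$$
R(t)=\sum_{k\ge1}t^{-bk}L_r(bk)-\sum_{k\le0}t^{-bk}T_r(bk).
\tag{3.2}
$$

If $r=M$, only the first sum is present, and $L_M(bk)=F(bk)\ge0$. If $r=0$, only the second sum is present, and $T_0<0$ on $(-\infty,0]$ because $z_1>0$.

Otherwise let $K\ge1$ be the least integer with $bK\ge z_r$. Substituting $L_r=F-T_r$ in the terms with $k<K$ gives

$$
R(t)=\sum_{1\le k<K}t^{-bk}F(bk)+\sum_{k\ge K}t^{-bk}L_r(bk)-\sum_{k<K}t^{-bk}T_r(bk).
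\tag{3.3}
$$

The first sum is nonnegative by the assumption on $\Pi$. By Lemma 2 every term of the other two sums contributes positively. Hence $R(t)\ge0$.

For repeated nodes, approximate them by distinct ones. Write the corresponding functionals in terms of divided differences as $\sum_k\alpha_k\,u[x_1,\dots,x_k]$, and rescale them by a positive factor so that $\sum|\alpha_k|=1$. A subsequence converges to a nonzero functional of the required form. The weak inequalities pass to the limit.

Finally, $R$ is a rational function of $t^b$. It has a pole at each node that actually occurs in $\Lambda$, so it is not identically zero and has finitely many zeros. ∎

Take $b=2$ and let $\Pi$ be adapted to $V$. Suppose that, for $\mu$-almost every $t$, an even number of nodes lies to the right of $|t|$. Since $\mu$ has no atoms, Proposition 3 gives

$$
\sum_j\kappa_jh_j\,\Lambda(x^{\kappa_j})+2\int R(|t|)\,d\mu(t)>0.
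\tag{3.4}
$$

By (2.3) the left side is $\Lambda\Phi$.

**Proof of Theorem 1.** Suppose that there are more than $S$ gaps. Choose a finite symmetric family of $M>S$ gaps.

In a chosen gap on the positive axis, $E\ge0$ and $E$ vanishes at both ends. By the mean value theorem the gap contains points $x<y$ with $E'(x)\ge0\ge E'(y)$. If the family contains a central gap $(-c,c)$, then $E(0)\ge0=E(c)$, so there is a point $y\in(0,c)$ with $E'(y)\le0$.

Altogether we obtain exactly $M$ distinct positive nodes, and they satisfy

$$
(-1)^{M-i}\,\Phi(x_i)\le0.
$$

Every positive point of $\sigma$ has an even number of nodes to its right. By Lemma 1 there is an adapted $\Pi$ of degree $M-1$ with distinct positive zeros. Property 3 gives $\Lambda\Phi\le0$, which contradicts (3.4).

Thus there are at most $S$ gaps. As $\sigma$ has no isolated points, it consists of at most $S+1$ intervals. The remaining claims follow from (2.5) and, on the line, from $\nu\le d-1$. ∎

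## 4 Multicritical points

We now work on the line and show that additional zeros of the density count against the same number $S$.

We first recall the local structure away from the origin (compare [7]). For nonreal $z$, vary the eigenvalues by the real and imaginary parts of $\delta t=t/(z-t)$. This variation vanishes at $t=0$, so it is allowed for all $\kappa_j>0$. Stationarity of $\mathcal F_V$ gives the loop equation

$$
zG(z)^2=\int\frac{f(t)}{z-t}\,d\mu(t).
$$

Consequently

$$
\Phi(z)^2=Q(z)\equiv f(z)^2-4z\int\frac{f(z)-f(t)}{z-t}\,d\mu(t),
\tag{4.1}
$$

and $Q$ is analytic in $\operatorname{Re}z>0$. Hence $\mu$ has a density on $\lambda>0$, given by

$$
2\pi\lambda\rho(\lambda)=\operatorname{Im}\Phi(\lambda+i0)=\sqrt{\max(-Q(\lambda),0)}.
$$

Let $x>0$ be a point of $\sigma$, and let $s\ge0$ be the order of vanishing of $Q$ at $x$.

At an interior point $s$ is even, and $\Phi$ continues analytically across the axis. So $\rho$ is analytic and nonnegative there, which forces $s=4k$.

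At an edge $s$ is odd. At a right edge we have $\Phi\sim C(z-x)^{s/2}$, and $C>0$ because $E\ge0$. Then $\rho\ge0$ requires $\sin(\pi s/2)>0$, so $s=4k+1$. Left edges are treated in the same way.

Thus $\rho$ behaves like $|\lambda-x|^{2k}$ in the interior and like $|\lambda-x|^{2k+1/2}$ at an edge. We denote this integer by $k(x)$ and set $k(-x)=k(x)$. It is zero at regular points.

Following [4], we say that the origin is of *class* $m\ge1$ if

$$
\rho(\lambda)\sim C|\lambda|^{\kappa-1}\quad(\lambda\to0),\qquad C>0,\quad 2m-1<\kappa\le2m+1,\quad\kappa\ne2m.
\tag{4.2}
$$

The value $\kappa=2m+1$ is the polynomial multicritical point of [6]. In all other situations we put $m=0$.

**Theorem 2.** *For the potential (2.1) on the line,*

$$
(q-1)+m+\sum_{x\in\sigma\setminus\{0\}}k(x)\ \le\ S.
\tag{4.3}
$$

*Proof.* We first prove the inequality without the term $m$. Take a finite set of positive points of $\sigma$ that contains all $q$ positive edges. Give multiplicity $2k(x)$ to the interior points and to the outermost edge, and multiplicity $2k(x)+1$ to the other edges. The total multiplicity is

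$$
M=q-1+2\sum_x k(x).
$$

Almost every positive point of $\sigma$ has an even number of nodes to its right.

A derivative of order $j$ occurs at the node $x$ only if $j<s/2$. For such $j$ we have $\int|t-x|^{-j-1}d\mu(t)<\infty$. Also $\Phi^{(j)}(x+i\eta)=O(\eta^{s/2-j})$ as $\eta\downarrow0$, by (4.1) and Cauchy's estimate.

If $M>S$, choose $\Pi$ by Lemma 1, apply $\Lambda$ to $\Phi(\,\cdot+i\eta)$, and let $\eta\downarrow0$. By dominated convergence the left side of (3.4) equals zero, a contradiction. Hence $M\le S$. This argument did not use the total mass of $\mu$.

Now assume (4.2). There is then no central gap, so $M$ is even. Define $n$ by $2n<\kappa<2n+2$, and put

$$
\mu_k=\int t^{-2k}d\mu(t)\quad(1\le k\le n),\qquad l_n(u)=\ln|1-u^2|+\sum_{k=1}^n\frac{u^{2k}}k .
$$

For small $\lambda>0$ the equations $E(\lambda)=E(0)=0$ give $V(\lambda)=\int\ln|1-\lambda^2/t^2|\,d\mu(t)$. We have $\rho(t)\le C'|t|^{\kappa-1}$ everywhere. Rescaling $t$ by $\lambda$ and using dominated convergence, we find

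$$
V(\lambda)+\sum_{k=1}^n\frac{\mu_k}{k}\lambda^{2k}=\int l_n(\lambda/t)\,\rho(t)\,dt=\Big(\frac{2\pi C}{\kappa}\cot\frac{\pi\kappa}2+o(1)\Big)\lambda^\kappa .
\tag{4.4}
$$

The constant follows from an integration by parts,

$$
\int_0^\infty l_n(u)\,u^{-\kappa-1}du=-\frac1\kappa\,\mathrm{P}\!\int_0^\infty\frac{v^{\,n-\kappa/2}}{1-v}\,dv=\frac\pi\kappa\cot\frac{\pi\kappa}2 .
$$

So the terms of $V$ with exponent below $\kappa$ are exactly the $n$ negative terms $-\mu_k\lambda^{2k}/k$. In (2.3) they cancel the first $n$ terms of the geometric series, leaving

$$
\Phi(z)=z^{2n}\Big[\tilde f(z)+2\int\frac{z^2}{t^2-z^2}\,t^{-2n}d\mu(t)\Big],\qquad\tilde f(z)=\sum_{\kappa_j\ge\kappa}\kappa_jh_jz^{\kappa_j-2n}.
$$

The first part of the proof applies to the bracket. It gives $M\le\tilde S$, where $\tilde S$ is the sign count of $\tilde f$. Every polynomial adapted to $V$ vanishes at $2,4,\dots,2n$. Dividing out these zeros and shifting the variable shows that $\tilde S\le S-n$. If $\kappa>2m$, then $n=m$ and we are done.

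If $\kappa<2m$, then $n=m-1$ and the cotangent in (4.4) is negative. So the least marked exponent $p_0=\kappa-2n\in(1,2)$ of $\tilde f$ carries a negative coupling.

We claim that $\tilde S$ is odd. An adapted polynomial of least degree has all its zeros in $[p_0,\infty)$ and is nonpositive at $p_0$. If its degree were even, it would therefore vanish at $p_0$. Removing the factor $p-p_0$ would leave a polynomial of odd degree, still nonpositive at $p_0$ and hence still adapted. This contradicts minimality.

Since $M$ is even, we conclude that $M+1\le\tilde S\le S-m+1$. ∎

Let us apply this to the models of [4]. For the simplest one, $V=\frac12g_2\lambda^2+g|\lambda|^\kappa$, every confining choice of couplings has $S\le1$. The sum in (4.3) is even, so it must vanish. Thus the one-cut and two-cut phases considered in [4] are the only ones, and the density can have an additional zero only at the origin.

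The $m$th minimal critical potential of [4] is

$$
V=\sum_{j=1}^m\frac{g_{2j}}{2j}\lambda^{2j}+g|\lambda|^\kappa,\qquad 2m-1<\kappa<2m+1,\quad\kappa\ne2m,
$$

where $g$ has the sign of $\tan(\pi\kappa/2)$. The polynomial $\prod_{k\le m}(p-2k)$ is adapted, so $S\le m$, and the critical point saturates (4.3). Moreover (4.4) shows that every potential (2.1) of class $m$ has at least $m$ negative couplings. Hence the number $m+1$ of terms used in [4] cannot be lowered by any other choice of exponents.

## 5 Potentials with the maximal number of cuts

**Theorem 3.** *On the line the following statements hold.*

(a) *For fixed exponents, $h_1|\lambda|^{\kappa_1}+h_2|\lambda|^{\kappa_2}$ has three cuts for some couplings with $h_2>0$ if and only if $\kappa_1>2$.*

(b) *For every $d\ge1$ and $\epsilon>0$ there is a potential (2.1) with $|\kappa_j-2j|<\epsilon$ for all $j$ and with exactly $2d-1$ cuts.*

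(c) *For every $d\ge1$ there is an even polynomial with $d$ terms and exactly $2d-1$ cuts.*

*In (b) and (c) all couplings except $h_d$ are negative.*

By Theorem 1 it is enough to produce at least the stated number of cuts. We begin with the Freud densities. For $0\le\lambda\le1$ let

$$
v_\kappa(\lambda)=\int_\lambda^1\frac{u^{\kappa-1}du}{\sqrt{u^2-\lambda^2}}=\sqrt{1-\lambda^2}\;w_\kappa(\lambda),\qquad w_\kappa(\lambda)=\int_0^1\big(\lambda^2+(1-\lambda^2)y^2\big)^{\kappa/2-1}dy .
$$

Put $H_\kappa=1/B(\kappa/2,1/2)$. For $\kappa>1$, the density $h\kappa H_\kappa v_\kappa(|\lambda|)/\pi$ solves the saddle-point equation for $h|\lambda|^\kappa$ on $[-1,1]$. If $\kappa$ is not an odd integer, then for $\lambda<1$

$$
v_\kappa(\lambda)=A(\kappa)\lambda^{\kappa-1}+\sum_{k\ge0}\binom{2k}{k}\frac{4^{-k}\lambda^{2k}}{\kappa-1-2k},\qquad A(\kappa)=\frac{\tan(\pi\kappa/2)}{2H_\kappa}.
\tag{5.1}
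$$

Both facts are in [4, Section 2].

**Lemma 4.** *Let $1<\kappa_1<\dots<\kappa_d$ and $\rho=\sum_j\gamma_jv_{\kappa_j}$, with $\gamma_d>0$ and all other $\gamma_j<0$. Suppose that $\rho\ge0$ on $[0,1]$ and that $\rho$ has $n$ zeros in $(0,1)$. Then some potential with these exponents and signs has at least $2n+1$ cuts.*

*Proof.* Normalize the even extension of $\rho$ to a probability measure $\mu$, and let $V$ be the corresponding potential. Then $E=0$ on $[-1,1]$ for a suitable $\ell$. The one-cut resolvent gives

$$
1=\frac1\pi\int_0^1\frac{f(t)\,dt}{\sqrt{1-t^2}},\qquad E'(\lambda)=\frac2\pi\sqrt{\lambda^2-1}\int_0^1\frac{f(\lambda)-f(t)}{\lambda^2-t^2}\frac{dt}{\sqrt{1-t^2}}\quad(\lambda>1).
$$

The function $t^{-\kappa_d}f(t)$ is nondecreasing on $t>0$, so $f$ increases from the point where it becomes positive. By the first equation this point lies below $1$. Hence $E'>0$ for $\lambda>1$, and $\mu$ is the minimizer for $V$.

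For $\tau>1$ let $\mu_\tau$ be the minimizer for $\tau V$, and let $\omega$ be the arcsine law on $[-1,1]$. The standard comparison theorem states that $\mu_\tau$ is supported in $[-1,1]$ and that

$$
\mu_\tau\le\big(\tau\mu-(\tau-1)\omega\big)_+ ;
$$

see [8, Section IV.4] and [11]. So $\mu_\tau$ vanishes near each zero of $\rho$. Since $\mu_\tau\le\tau\mu$, we also have $\mu_\tau\to\mu$ in total variation as $\tau\downarrow1$. For $\tau$ close to $1$, each of the $2n+1$ intervals into which the zeros divide $[-1,1]$ therefore carries mass. ∎

**Proof of (a).** If $\kappa_1\le2$, then $S\le1$ and there are at most two cuts.

Let $\kappa_1>2$, and let $\gamma>0$ be the minimum of $w_{\kappa_2}/w_{\kappa_1}$ on $[0,1]$. Then $\rho=v_{\kappa_2}-\gamma v_{\kappa_1}\ge0$. The ratio equals $1$ at $\lambda=1$ and is smaller elsewhere, so the minimum is not at $1$.

For $\kappa>2$ the defining integral gives $v_\kappa(\lambda)=v_\kappa(0)+O(\lambda^{1+\delta})$ for some $\delta\in(0,1)$. If the minimum were at $0$, we would have $\rho=O(\lambda^{1+\delta})$. The estimate in (4.4) would then give $V=-\mu_1\lambda^2+O(\lambda^{2+\delta})$ with $\mu_1>0$. This is impossible, because $\kappa_1>2$.

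So $\rho$ vanishes at a point of $(0,1)$, and Lemma 4 applies. ∎

This accounts for Janik's observation [5] that his critical density ceases to be positive once the lower exponent exceeds $2$. The first zero then appears away from the origin and opens two gaps.

**Proof of (b).** The case $d=1$ is trivial, so let $\nu=d-1\ge1$. We unfold the polynomial multicritical point by detuning its exponents. For real parameters $a_0,\dots,a_{\nu-1}$, $e_1,\dots,e_\nu$ and small $\eta\ge0$, set

$$
\kappa_j=2j+\eta^{2\nu+1-2j}e_j\quad(j\le\nu),\qquad\kappa_d=2d.
$$

We determine $\rho=\sum\gamma_jv_{\kappa_j}$ by prescribing the first $d$ coefficients of the power series part in (5.1). The coefficient of $\lambda^{2k}$ is to be $\eta^{2\nu-2k}a_k$ for $k<\nu$, and $1$ for $k=\nu$. The Cauchy matrix $1/(\kappa_j-1-2k)$ is invertible, so the $\gamma_j$ depend smoothly on $(a,e,\eta)$.

At $\eta=0$ the sum $\sum\gamma_jw_{2j}$ is a polynomial of degree at most $2\nu$, so it equals $\lambda^{2\nu}$. Its leading coefficient shows that $\gamma_d>0$. Equation (4.4) uses only the saddle-point equation near $0$, and it shows that $\gamma_j<0$ for $j\le\nu$. These signs persist for small $\eta$.

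Put $P_\eta(x)=\eta^{-2\nu}\rho(\eta x)$. For $\eta x\le1/2$,

$$
P_\eta(x)=x^{2\nu}+\sum_{k<\nu}a_kx^{2k}+\sum_{j\le\nu}\gamma_jA(\kappa_j)\,\eta^{\kappa_j-1-2\nu}x^{\kappa_j-1}+O(\eta^2x^{2\nu+2}).
\tag{5.2}
$$

The function $A$ has a simple zero at $2j$, and $\eta^{\kappa_j-2j}\to1$. Thus $P_\eta$ converges as $\eta\downarrow0$ to

$$
P_0(x)=x^{2\nu}+\sum_{k<\nu}a_kx^{2k}+\sum_{j\le\nu}\gamma_j\big|_{\eta=0}\,A'(2j)\,e_j\,x^{2j-1}.
$$

The convergence is locally uniform in $(a,e)$ and $x\ge0$. For $x>0$ it also holds for derivatives in $x$, $a$ and $e$.

The parameters $(a,e)$ are linear coordinates on all monic polynomials of degree $2\nu$. Therefore the $2\nu$ equations

$$
P_\eta(i)=P_\eta'(i)=0,\qquad i=1,\dots,\nu,
$$

have at $\eta=0$ the nondegenerate solution $P_0=\prod_i(x-i)^2$. The implicit function theorem gives a nearby solution for every small $\eta>0$.

It remains to check that $\rho\ge0$. By (5.2) there are a large $X$ and a small $\delta$ such that, for all small $\eta$,

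$$
P_\eta(x)\ge x^{2\nu}\big(1-Cx^{-1/2}-C\delta^2\big)>0\qquad\text{on }X\le x\le\delta/\eta .
$$

On $[0,X]$ nonnegativity follows from uniform convergence, together with $C^2$ convergence near the double zeros. On $\delta\le\lambda\le1$ the sum $\sum\gamma_jw_{\kappa_j}$ converges uniformly to $\lambda^{2\nu}$.

Hence $\rho\ge0$, with zeros at $\eta,2\eta,\dots,\nu\eta$. Lemma 4 gives $2\nu+1$ cuts. ∎

For (c) we create the gaps one at a time in a box, and then replace the walls by a high power. Say that a potential *has a pattern of length $\nu$* if there are points

$$
0\le u_0<y_1<u_1<\dots<y_\nu<u_\nu<1,\qquad u_i\in\sigma,\quad E(y_i)>0 .
$$

By symmetry this implies at least $2\nu+1$ cuts.

**Lemma 5.** *Let $V$ be an even polynomial that has a pattern of length $\nu$ in the box. Suppose either that $V_n$ are even polynomials in the box converging uniformly to $V$, or that $V_n=V+\lambda^{2n}$ on the line. Then for large $n$, $V_n$ has a pattern with the same $y_i$ and with points $u_i$ converging to the original ones.*

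*Proof.* In the second case let $c_n$ be the outer edge of the support. Integrating $E_n\ge0$ against the arcsine law shows that $\ell_n$ is bounded above. Then $E_n(c_n)=0$ gives $V_n(c_n)\le C+2\ln(2c_n)$, so $\limsup c_n\le1$.

In both cases the minimizers, denoted here by $\mu_n$, satisfy

$$
\mathcal F_V[\mu_n]\le\mathcal F_{V_n}[\mu_n]+o(1)\le\mathcal F_{V_n}[\mu]+o(1)\longrightarrow\mathcal F_V[\mu].
$$

By lower semicontinuity and uniqueness, $\mu_n\to\mu$ weakly. This provides the points $u_i$.

Integrate $E_n\ge0$ against $\mu$. Since the logarithmic potential of $\mu$ is continuous, we get $\limsup\ell_n\le\ell$. Lower semicontinuity of $-\ln|y-t|$ then gives $\liminf E_n(y_i)\ge E(y_i)>0$. ∎

**Proof of (c).** We show by induction that some even polynomial with $\nu$ terms, all negative, has a pattern of length $\nu$ in the box. For $\nu=0$ take $V=0$.

Given such a $V$, fix $w\in(u_\nu,1)$. By Lemma 5 there is $a>0$ such that, for every positive integer $p$, the potential $W=V-a\lambda^{2p}$ has a pattern of length $\nu$ inside $[0,w)$.

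The support for $W$ contains $1$. Otherwise $E$ would decrease strictly from the value zero to the right of the outer edge. The support has no isolated points, so it also contains points just below $1$. To lengthen the pattern it is therefore enough to show that $E\not\equiv0$ on $[w,1]$ for large $p$.

Parametrize this interval by $\lambda(\theta)=1-\frac12(1-w)(1-\cos\theta)$. For every real $t$ there are $C_t>0$ and $|\zeta|\le1$ such that

$$
|\lambda(\theta)-t|=C_t\,|1-\zeta e^{i\theta}|\,|1-\zeta e^{-i\theta}| .
$$

Let $\mathcal P_\delta$ be convolution in $\theta\in\mathbb R$ with the Poisson kernel $\delta/(\pi(\delta^2+\theta^2))$. Acting on the logarithm of this expression, it replaces $\zeta$ by $e^{-\delta}\zeta$. For $|v|\le1$ and $0<r<1$,

$$
|1-rv|^2-r|1-v|^2=(1-r)(1-r|v|^2)\ge0 .
$$

It follows that $(\mathcal P_\delta-1)\ln|\lambda(\theta)-t|\ge-\delta$. If $E\equiv0$ on $[w,1]$, then (2.2) gives

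$$
(\mathcal P_\delta-1)\,W(\lambda(\theta))\ge-2\delta .
\tag{5.3}
$$

Suppose this happens for infinitely many $p$. Take $\delta=p^{-1/2}$ and $\theta=L\delta$, with $L$ fixed. The contribution of $V$ to (5.3) tends to zero, and $\lambda(\delta x)^{2p}$ converges boundedly to $g(x)=e^{-(1-w)x^2/2}$. In the limit,

$$
\frac1\pi\int\frac{g(x)\,dx}{1+(x-L)^2}\le g(L).
$$

This is false for large $L$, since the left side decays only like $L^{-2}$. The induction is complete.

Finally take $\nu=d-1$ and apply the second case of Lemma 5. For large $n$ the polynomial $V+\lambda^{2n}$ has $d$ terms and at least $2d-1$ cuts on the line. ∎

## 6 Conclusions

For symmetric sums of real powers, the number of gaps and the orders of the critical points together cannot exceed the sign count $S$. The count depends only on the signs of the couplings and on the position of their exponents relative to the even integers. It shows that the two phases considered for the simplest model in [4] are the only ones, and that the critical potentials given there have the least possible number of terms.

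The inserted plus signs cannot be dropped. The potentials of Theorem 3(b) and (c) have a single sign change among their couplings and only two local minima, yet they have $2d-1$ cuts. Part (b) also shows how special the polynomial models are: an arbitrarily small change of the exponents raises the largest number of cuts from at most $d$ to $2d-1$.

We have not shown that $S+1$ cuts occur for every prescribed set of exponents and signs, and we leave the exact maximum for a given set open when $d\ge3$. Without reflection symmetry our result covers polynomials only. In particular it does not cover the odd real powers of [13].

## A Polynomials without symmetry

Let $V(\lambda)=\sum_jg_j\lambda^j$ be a real polynomial, either confining on the line or restricted to the box. Let $\nu_\pm$ be the number of negative coefficients of degree at least two in $V(\pm\lambda)$.

**Theorem 4.** *The number of cuts satisfies $q-1\le\nu_++\nu_-$. In particular, a confining polynomial with $d$ nonconstant monomials has at most $2d-1$ cuts.*

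In the box, an odd monomial therefore gives at most two cuts, which is the theorem of [12].

*Proof.* The function $E$ cannot vanish on a whole gap. Otherwise $V'=2G$ by analytic continuation, whereas $G(z)\sim1/z$ at infinity. So in each gap $E'$ takes a positive value and, further to the right, a negative one.

Take any finite family of gaps. Choose $\epsilon>0$ small, and different from $E'(0)$ if the origin lies in one of them. In each of these gaps $E'-\epsilon$ changes sign from plus to minus at a nonzero point. Hence each contains a pair $x<y$, on the same side of the origin, with $E'(x)>\epsilon>E'(y)$. By reflection it suffices to show that at most $\nu_+$ of these pairs are positive.

Suppose that $\nu_++1$ pairs are positive, and use them as $M=2\nu_++2$ nodes. Cover the degrees $j\ge2$ with $g_j<0$ by $\nu_+$ disjoint pairs $\{k_i,k_i+1\}$ of integers with $k_i\ge2$. Such pairs can be chosen from left to right, adding unused ones if necessary. Put

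$$
\Pi(p)=(p-1)\prod_{i=1}^{\nu_+}(p-k_i)(p-k_i-1).
$$

Then $\Pi(1)=0$, and $\Pi(j)\ge0$ and $g_j\Pi(j)\ge0$ for all integers $j\ge1$. Apply the functional of Proposition 3, with $b=1$, to

$$
x\big(E'(x)-\epsilon\big)=\sum_{j\ge1}jg_jx^j-\epsilon x+2\int\frac{x}{t-x}\,d\mu(t).
\tag{A.1}
$$

The left side gives a negative number, by property 3. The polynomial on the right gives a nonnegative number, by property 1. By property 2, $R(t)>0$ for $\mu$-almost every $t>0$. We reach a contradiction once we show that $R(t)>0$ for all $t\le0$.

At $t=0$ we have $R(0)=-F(0)>0$, because $\Pi$ has odd degree and only positive zeros. Suppose that $R(-u)=0$ for some $u>0$. Then $\Lambda$ annihilates $M$ functions, namely $x/(x+u)$ and the powers $x^z$ with $\Pi(z)=0$. So a nontrivial combination of these functions vanishes at all $M$ nodes. This gives a nonzero polynomial

$$
\alpha+(x+u)P(x)
$$

with $M$ positive zeros, where $P$ is a polynomial with at most $M-1$ terms.

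The coefficients of $P$ have at most $M-2$ sign changes. Multiplication by $x+u$ does not increase this number [15, Part V], and adding a constant increases it by at most one. By Descartes' rule there are at most $M-1$ positive zeros, a contradiction. Hence $R$ has no zero on $t\le0$, and by continuity it is positive there. This proves the first claim.

For a confining polynomial the leading term contributes nothing to $\nu_++\nu_-$, and every other term contributes at most two. This proves the second claim. ∎

## References

[1] G. Bonnet, F. David and B. Eynard, *Breakdown of universality in multi-cut matrix models*, J. Phys. A33 (2000) 6739.

[2] B. Eynard, T. Kimura and S. Ribault, *Random matrices*, arXiv:1510.04430.

[3] A. Martínez-Finkelshtein, R. Orive and E. A. Rakhmanov, *Phase transitions and equilibrium measures in random matrix models*, Commun. Math. Phys. 333 (2015) 1109, arXiv:1302.3647.

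[4] G. Akemann and G. Vernizzi, *New critical matrix models and generalized universality*, Nucl. Phys. B631 (2002) 471, hep-th/0201165.

[5] R. A. Janik, *New multicritical random matrix ensembles*, Nucl. Phys. B635 (2002) 492, hep-th/0201167.

[6] G. Akemann, P. H. Damgaard, U. Magnea and S. M. Nishigaki, *Multicritical microscopic spectral correlators of Hermitian and complex matrices*, Nucl. Phys. B519 (1998) 682.

[7] P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin, *New results on the equilibrium measure for logarithmic potentials in the presence of an external field*, J. Approx. Theory 95 (1998) 388.

[8] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[9] D. Benko, S. B. Damelin and P. D. Dragnev, *On the support of the equilibrium measure for arcs of the unit circle and for real intervals*, Electron. Trans. Numer. Anal. 25 (2006) 27.

[10] T. Grava and F.-R. Tian, *Large parameter behavior of equilibrium measures*, math-ph/0506040.

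[11] A. B. J. Kuijlaars and P. D. Dragnev, *Equilibrium problems associated with fast decreasing polynomials*, Proc. Amer. Math. Soc. 127 (1999) 1065.

[12] S. B. Damelin and A. B. J. Kuijlaars, *The support of the equilibrium measure in the presence of a monomial external field on $[-1,1]$*, Trans. Amer. Math. Soc. 351 (1999) 4561.

[13] S. B. Damelin, P. D. Dragnev and A. B. J. Kuijlaars, *The support of the equilibrium measure for a class of external fields on a finite interval*, Pacific J. Math. 199 (2001) 303.

[14] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.

[15] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.
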